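# Predicting an Edge Sign with Sublinear Memory: The Exact Number of Noisy Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two hidden clusters on $n$ nodes give every pair of nodes a sign. Random pairs are queried, and each answer is correct with probability $\frac{1+\delta}{2}$. Tsourakakis et al. predict signs from $O(n\log n/\delta^4)$ such queries by growing trees and voting over paths. This number of queries is wasteful when the whole graph can be stored. We show that with sublinear memory the factors $\log n$ and $\delta^{-4}$ are both unavoidable, and that voting over paths is optimal down to the leading constant.

Fix $0<\delta<1$ and $\frac12<a<1$. For one-pass algorithms with $n^a$ bits of memory, predicting one given sign has a sharp threshold at
$$\tfrac12\, n\ln n\cdot \max_{s\ge1}\frac{a-(2a-1)s}{\delta^{4s}}$$
queries. For $a$ close to $1$ this equals $(1-a)\,n\ln n/(2\delta^4)$. Above the threshold, a simple algorithm succeeds with high probability. Below it, no algorithm can distinguish the answers from fair coins.

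## 1 Introduction

The edge sign prediction problem asks whether the relationship between two given members of a network is friendly or hostile [2]. Tsourakakis, Mitzenmacher, Larsen, Błasiok, Lawson, Nakkiran and Nakos [1] model it by two clusters and a noisy oracle. Their path-based algorithm queries $O(n\log n/\delta^4)$ random pairs, grows a tree from each of the two nodes, and combines the signs of the paths that link the trees.

They describe this query bound as suboptimal. However, the subgraph that decides one sign has far fewer than $n$ nodes, and trees can be grown while the answers arrive. This suggests measuring the method against other algorithms that cannot afford one bit per node. We determine exactly how many queries such algorithms need.

**Model.** Let $V=[n]$, let $\sigma:V\to\{\pm1\}$ be unknown, and let $0<\delta<1$ be a constant. The input is a uniformly random sequence of $T$ distinct pairs. Each pair $e=\{u,v\}$ comes with an answer $y_e\in\{\pm1\}$, which equals $\sigma(u)\sigma(v)$ with probability $\frac{1+\delta}2$, independently of the other answers. An algorithm reads the sequence once and keeps at most $S$ bits between queries. It may be randomized, and its running time is unrestricted.

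> **Problem 1.** Given $S$ bits of memory, how many noisy queries are needed to predict $\sigma(1)\sigma(2)$?

**Main results.** Write $\lambda=\ln(1/\delta)$. For $\frac12<a<1$ define
$$
c^*(a,\delta)=\max_{s\ge1}\frac{a-(2a-1)s}{\delta^{4s}}=
\begin{cases}
\dfrac{1-a}{\delta^4}, & \text{if } 4\lambda(1-a)\le 2a-1,\\[2ex]
\dfrac{2a-1}{4e\lambda}\;\delta^{-4a/(2a-1)}, & \text{otherwise.}
\end{cases}
$$
In both theorems $T=\lfloor\frac c2\, n\ln n\rfloor$ for a constant $c>0$. We write *whp* for "with probability $1-o(1)$".

**Theorem 1.** If $c>c^*(a,\delta)$, there is a polynomial time algorithm with $n^a$ bits of memory that, for every $\sigma$, outputs $\sigma(1)\sigma(2)$ whp.

Our main result is the converse. In the *null model*, the answers are independent fair signs.

**Theorem 2.** Let $c<c^*(a,\delta)$ and let $\sigma$ be uniformly random. Every algorithm with $n^a$ bits of memory has advantage $o(1)$ in distinguishing the answers from the null model, and outputs $\sigma(1)\sigma(2)$ with probability at most $\frac12+o(1)$. This holds even if it may consult the list of previously queried pairs, without their answers, for free.

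With $O_\delta(n\log n)$ bits, $O_\delta(n)$ queries already give a constant advantage [6]. Thus a polynomial saving in memory costs a factor $\log n$ in queries. As $a$ falls from $1$ to $\frac12$, the exponent $4a/(2a-1)$ of $1/\delta$ rises from $4$ to infinity.

## 2 Related Work

**Clustering with noisy queries.** Adaptive algorithms with no memory constraint are given in [1, 3, 4]. Abbe et al. [5] study exact recovery from random pairs, and Lelarge et al. [6] study partial recovery.

**Streaming lower bounds.** The noiseless distinguishing problem underlies the streaming lower bounds for Max-Cut. Kapralov, Khanna and Sudan [7] handle random order with memory up to about $\sqrt n$. Closest to our work, Kapralov and Krachun [8] reach linear memory when the stream is a constant number of random matchings. Their analysis loses a large constant factor per matching, so it does not locate a threshold or capture the effect of noise. See [10, 11] for extensions to other constraint satisfaction problems, and Singer [9] for the difficulty of passing $\sqrt n$ in random order. Other memory–query tradeoffs are known for sparse parities [12] and for correlation clustering [13]. We know of no published result that gives the threshold in Problem 1 for any $a\in(\frac12,1)$.

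**Probing a stored graph.** Chiplunkar et al. [14] prove that noise raises the number of adjacency-list probes polynomially above $\sqrt n$. Wan and Xu [15] give a sublinear detector when the branching factor $d$ satisfies $d\delta^4>1$. Their two-root heuristic for $n^a$ probes amounts to $d=\delta^{-4a/(2a-1)}$, the power of $\delta$ in our second regime. In that model the algorithm chooses where to look, and constant degree suffices.

**Other techniques.** Our algorithm combines the trees of [1], the component-growing protocol of [8], and the census estimator for broadcasting on trees [16]. Our lower bound starts from the Fourier expansion used in [7, 8], and like [8] it controls very high levels by Parseval's identity. Its potential function is modeled on Rosenthal's inequality [17]. The labels in Lemma 2 play the role of colors in loop $O(N)$ models. Lemma 5 is a weighted level-$k$ inequality [19], related to Blei's moment estimates in terms of combinatorial dimension [18].

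## 3 Proposed Method

**ForestVote, Theorem 1.** The algorithm grows many trees whose edges arrive in increasing order of time. It then passes votes from node 1 to node 2 through a constant number of layers of trees.

We first choose the parameters. Let $s_0$ attain the maximum defining $c^*$, and put
$$b_0=a-(2a-1)s_0,\qquad \mu_0=b_0(1+4\lambda s_0)=b_0\ln(ec^*/b_0).$$
Optimality gives $4\lambda b_0\le 2a-1$, with equality if $s_0>1$. Hence $\mu_0\le a$ and $\mu_0-4\lambda b_0=1-a$. Since $c>c^*$, we can decrease $b_0$ slightly, and $\mu_0$ by much less, to find $b,\mu,\gamma>0$ with
$$\mu<b\ln(ec/b),\qquad \mu+\gamma<a,\qquad a+\mu-4\lambda b>1+3\gamma. \tag{1}$$

For an integer $h$, define $M$ and $D$ by $M=D^h/h!=e^{h\mu/b}$. By Stirling's formula and (1), we can fix $h$ so large that $D/h<c/b$. Also $M\delta^{2h}>1$ by (1). Set
$$g=\Big\lfloor \frac{b\ln n}{h}\Big\rfloor,\quad K=\lceil n^{a-\mu-\gamma}\rceil,\quad k=\lceil\sqrt{\ln n}\,\rceil,\quad \ell=\lceil1/\gamma\rceil,\quad p=\frac{n-n^a}{\binom n2}.$$

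> **Algorithm 1: ForestVote**
>
> 1. Read queries until $k$ neighbors of node 1 and $k$ neighbors of node 2 have appeared, all distinct. These are the roots of layers $0$ and $\ell+1$ respectively. For each such root $z$, record the answer $y_z$ that joined it. Choose $K$ further roots for each of the layers $1,\dots,\ell$. Store every root with sign $+1$.
> 2. Repeat $g$ times:
>    - Give each stored node depth $0$, and read a Poisson$(D/p)$ number of queries.
>    - Suppose a query $e$ joins a stored node $u$ of depth less than $h$ to an unstored node $v$. Store $v$ with probability $(n-n^a)/(n-n')$, where $n'$ is the number of stored nodes. It receives the root of $u$, depth one greater, and sign $\mathrm{sgn}(u)y_e$.
>    - At the end of the repetition, keep only the nodes of depth $h$.
> 3. Call the remaining nodes *leaves*. Set $X_z=y_z$ in layer $0$ and $X_z=0$ elsewhere. For $i=0,\dots,\ell$, read a Poisson$(\frac{n-1}2)$ number of queries. Whenever $e$ joins a leaf $u'$ with root $z'$ in layer $i$ to a leaf $u$ with root $z$ in layer $i+1$, add $X_{z'}\,\mathrm{sgn}(u')\,y_e\,\mathrm{sgn}(u)$ to $X_z$.
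> 4. Return the sign of $\sum_z X_zy_z$, summed over layer $\ell+1$.
>
> Abort if more than $n^{a-\gamma/2}$ nodes are stored or the stream ends.

All counters have $O(\log n)$ bits, so the memory is $o(n^a)$. Steps 1 and 3 read $o(n\log n)$ queries whp. Step 2 reads $(1+o(1))gDn/2$, so whp the stream is long enough.

We may analyze the algorithm on independent pairs with independent noise. To couple the two models, replace each repeated pair by a random unused pair. Whp all degrees are $O(\log n)$. The expected number of repeats or replacements that touch a currently stored node, or nodes 1 and 2, is then $n^{a-1}\log^{O(1)}n$. So the two runs agree whp.

With independent pairs, each stored node of depth less than $h$ gains a child with probability exactly $p$ per query. Until an abort, each repetition therefore runs independent rate-one birth processes for time $D$. In such a process a node has $D^h/h!=M$ descendants at depth $h$ on average. The expected number of nodes ever stored is $O(KM^g)=O(n^{a-\gamma})$, so whp there is no abort.

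For a root $z$, let $N_z$ be its number of leaves and let $W_z=\sum_u\sigma(z)\sigma(u)\,\mathrm{sgn}(u)$, summed over those leaves. Put $m=M^g$ and $w=(M\delta^h)^g$.

**Lemma 1.** $\mathbb EN_z=m$, $\mathbb EW_z=w$, $\mathbb EN_z^2=O(m^2)$ and $\mathbb EW_z^4=O(w^4)$.

*Proof.* Let $N_i,W_i$ be the values after $i$ repetitions. Given the past, both $N_{i+1}-MN_i$ and $W_{i+1}-M\delta^hW_i$ are sums of $N_i$ independent centered variables with bounded fourth moments. This gives the means. The first difference has $L^2$ norm $O(M^{i/2})$, so $\|N_i\|_2=O(M^i)$. The second then has $L^4$ norm $O(M^{i/2})$. Divide by $(M\delta^h)^{i+1}$ and sum over $i$, using $M\delta^{2h}>1$. ∎

*Proof of Theorem 1.* Multiplying $X_z$ by $\sigma(1)\sigma(z)$ reduces the analysis to $\sigma\equiv1$. With sums over the roots of layer $i$, define
$$U_i=\sum X_zW_z,\qquad V_i=\sum X_z^2N_z,\qquad \psi_i=\frac{nmV_i}{w^2U_i^2}.$$
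By (1), $G:=Kw^4/(nm^2)\ge n^\gamma$. Lemma 1 gives $U_0=(1+o_P(1))k\delta w$ and $V_0=O_P(km)$, where $o_P$ and $O_P$ denote bounds in probability. Hence $\psi_0=O_P(K/G)$.

Condition on layers $0,\dots,i$. The roots $z$ of the next layer behave independently. Given its tree, $X_z$ is compound Poisson, with mean $\delta U_iW_z/n$ and variance $V_iN_z/n$. For $i<\ell$, Lemma 1 gives
$$\mathbb EU_{i+1}=\frac{K\delta\,\mathbb E[W_z^2]}{n}U_i,\qquad
\frac{\operatorname{Var}U_{i+1}}{(\mathbb EU_{i+1})^2}=O\Big(\frac{1+\psi_i}{K}\Big),\qquad
\mathbb EV_{i+1}=O\Big(\frac{Kw^2m\,U_i^2(1+\psi_i)}{n^2}\Big).$$
By induction, using Chebyshev's and Markov's inequalities, $U_{i+1}>0$ whp and $\psi_{i+1}=O_P((1+\psi_i)/G)$. Thus $\psi_\ell=o_P(1)$.

The sum in Step 4 has conditional mean $k\delta^2wU_\ell/n>0$. Its variance divided by its squared mean is $O((1+\psi_\ell)/k)=o_P(1)$. It is therefore positive whp. ∎

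**A path-based lower bound, Theorem 2.** We give the intuition here and the proof in Section 4. The likelihood ratio is a sum over unions of cycles in the query graph. Cutting these cycles at a moment of time leaves paths, whose endpoints we view as particles. A new edge can create two particles, move one, or annihilate two. Moving a particle costs a factor $\delta^2$ in squared Fourier weight.

Orient each cycle, so that particles become heads or tails. By the maximum principle, we may charge almost the whole cost of motion to one of the two kinds. That kind pays $\delta^4$ per step, and the other pays almost nothing.

The $\ell_s$ norm of a paying particle then grows by a factor of about $n^{c\delta^{4s}/s}$ over the stream. The memory bound effectively confines each particle to $S$ nodes. By Hölder's inequality, a pair has total weight at most about $S\cdot S^{1-1/s}n^{c\delta^{4s}/s}$. Closing cycles is useful only when this reaches $n$, which gives $c^*$. The main work is to prove this for arbitrary memory states and for all numbers of particles at once.

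## 4 Algorithmic Analysis

This section proves Theorem 2. Its notation is independent of Section 3. We may fix the algorithm's coins. Probabilities refer to the null model unless stated otherwise.

Since $c<c^*$, there is $s>1$ with $a(2s-1)+c\delta^{4s}<s$. Choose $\eta,\varepsilon>0$ so small that $\delta<(1-\eta)^2$ and
$$(a+2\varepsilon)(2s-1)+cg+2\varepsilon\le s,\qquad\text{where}\quad \delta_0=\frac{\delta^2}{(1-\eta)^3},\quad g=(1+\eta)^2\delta_0^{2s}.$$
Let $r$ be an integer that is sufficiently large in terms of these constants, and let $q=rs$. Put
$$S=n^a,\quad \ell_0=\lceil n^{a+\varepsilon}\rceil,\quad N=n^{a+2\varepsilon},\quad \beta=n^{-1/q^2},\quad \Gamma=n^{1/q^4},\quad m_0=\lceil2q^2\rceil .$$
After $i$ queries, let $K=n^\varepsilon e^{2gi/n}$. Since $N^2\ge n$, at all times
$$KN^{2s-1}\le n^{s-\varepsilon}\qquad\text{and}\qquad KN\le n^{1-\varepsilon}. \tag{2}$$
Implicit constants may depend on all fixed parameters. We write $x\ll x'$ for $x=o(x')$.

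### 4.1 Particle construction

Split the stream into $B=O(\beta^{-1}\log n)$ blocks of $L=\lceil\beta n\rceil$ queries, the last possibly shorter. The *message* of a block is the memory state at its end. A block is *regular* if its graph is a forest whose components have at most $m_0$ edges. Its *cost* is $\sum_H\Gamma^{2q|E(H)|}$, summed over components $H$ with at least two edges.

In expectation, a block has $O(\beta^3)$ cycles and at most $en(3e\beta)^m$ subtrees with $m$ edges. Hence whp every block is regular and the total cost is at most $n$. Call this event $\mathcal G$.

A *particle system* consists of a finite set of labels, two symmetric matrices $C,A$ indexed by labels, and a number $\zeta_\alpha$ for each label $\alpha$. A *particle* is a node together with a label. A *configuration* is a set of particles on distinct nodes.

Let $F$ be a nonempty set of edges in a component $H$ of a regular block. Let $\partial F$ be its set of odd-degree nodes, and fix a pairing of $\partial F$. A *move* $\mathfrak m$ on $H$ specifies such an $F$ and, at each node of $\partial F$, a particle to insert or delete. Its weight $\mathrm{wt}(\mathfrak m)$ is $\delta^{|F|}$ times one factor for each pair, with labels $\alpha,\alpha'$:

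- two insertions (a *creation*) contribute $C_{\alpha\alpha'}$;
- two deletions (an *annihilation*) contribute $A_{\alpha\alpha'}$;
- one of each (a *hop*) contributes $\zeta_\alpha\mathbf 1[\alpha=\alpha']$.

We ignore moves of weight zero. A move applies to a configuration that contains the deleted particles and is empty at the insertion nodes. Let $X_{\mathfrak m}$ be the linear operator that performs the move and multiplies by its weight, and is zero where the move does not apply. With $y^F=\prod_{e\in F}y_e$, the operator of block $b$ is
$$M_b=\mathbb E\Big[\prod_H\Big(I+\sum_{\mathfrak m\text{ on }H}y^{F}X_{\mathfrak m}\Big)\ \Big|\ \text{pairs and messages up to block }b\Big].$$

The *basic system* has one label and $C=A=\zeta=1$. Let $e_\emptyset$ be the unit vector at the empty configuration, and let $h_b=M_b\cdots M_1e_\emptyset$ in this system. Given the pairs, a sequence of messages defines a product event across blocks. Expanding $\prod_e(1+\delta y_e\sigma(u)\sigma(v))$ therefore shows that $h_b$ is the vector of Fourier coefficients of
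$$\sigma\ \mapsto\ \frac{\Pr[\text{first $b$ messages}\mid\text{pairs},\sigma]}{\Pr_{\rm null}[\text{first $b$ messages}\mid\text{pairs}]} .$$
In particular, $h_B(\emptyset)$ is the likelihood ratio, and our goal is
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,|h_B(\emptyset)-1|\big]=o(1). \tag{3}$$
There are at most $2^{SB}$ message sequences, so Parseval's identity gives
$$\mathbb E\big[\mathbf 1_{\mathcal G}\|h_b\|_2\big]\le2^{SB}\le2^{\ell_0}. \tag{4}$$

Simply orienting the cycles would count each one twice. The next lemma corrects this with a bounded number of labels, divided into two *sides*.

**Lemma 2.** For some constant $d$ there are symmetric matrices $C,A$ on $\{+,-\}\times[d]$ with $\operatorname{tr}(CA)^k=1$ for all $k\ge1$. Here $A=\begin{pmatrix}0&I\\I&0\end{pmatrix}$. All entries of $\sqrt\Gamma\,C$ have modulus at most $\Gamma$, and its same-side entries have modulus at most $n^{-m_0}$.

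*Proof.* Let $P(z)=1+\sum_{i=1}^dp_iz^i$ be the Taylor polynomial of $\sqrt{1-z}$. Then $|p_i|\le1$ and
$$P(z)^2=1-z+\sum_{i,j\le d,\ i+j>d}p_ip_jz^{i+j}.$$
Put $\theta=\sqrt\Gamma$ and $\tau=\theta^{-(d-1)/2}$. Let $J$ be the $d\times d$ matrix with $J_{i+1,i}=\theta$, $J_{1,i}=-p_i\theta^{1-i}$, and zeros elsewhere. Define
$$C=\begin{pmatrix}\tau e_1e_1^{\mathsf T}&J\\J^{\mathsf T}&E\end{pmatrix},\qquad E_{ij}=\tau^{-1}p_ip_j\theta^{2-i-j}\,\mathbf 1[i+j>d].$$
All entries have modulus at most $\theta$, and same-side entries at most $\tau$. This gives the stated bounds for large $d$.

The matrix $J$ is a rescaled companion matrix. Thus $\det(I-zJ)=P(z)$ and $(I-zJ)^{-1}e_1=v/P(z)$, where $v_i=(\theta z)^{i-1}$. Taking a Schur complement gives
$$\det(I-zCA)=P(z)^2-\tau z^2v^{\mathsf T}Ev=1-z .$$
So the eigenvalues of $CA$ are $1,0,\dots,0$. ∎

### 4.2 The potential

Each label will be declared *plain* or *damped*. We use an even integer $\kappa$, the ratio $t=\kappa/n$, and a parameter $u$, in two cases.

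- **Low case.** The labels and $A$ come from Lemma 2. The creation matrix is $zC$, for a complex $z$ with $|z|=\sqrt\Gamma$. One side is plain, with $|\zeta_\alpha|=(1-\eta)^2/\delta$. The other is damped, with $|\zeta_\alpha|=\delta/(1-\eta)^2$. Here $2\le\kappa\le2\ell_0$ and $u=\kappa/N$.
- **High case.** The system is the basic one, and its label is plain. Here $2\ell_0\le\kappa\le6L$ and $u=t^{1/3}$.

A particle can have one of three *statuses* $j\in\{1,s,q\}$, with the following weights.

| | $b_1$ | $b_s$ | $b_q$ |
|---|---|---|---|
| plain | $u$ | $u^{1/s}$ | $u^{1/q}$ |
| damped | $u^{1-1/s}K^{-1/s}$ | $K^{-1/s}$ | $1$ |

In both cases $t\ll u\ll1$. Together with (2) and $r>1/\varepsilon$, the definitions give, uniformly in $\kappa$ and in time,
$$t^{1/i-1/j}\ll b_i/b_j\ll1\quad\text{for statuses } i<j, \tag{5}$$
$$t^{1/j}\ll b_jb_j'\quad\text{for the weights of two particles that can annihilate}, \tag{6}$$
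$$u\ell_0/\kappa=O(n^{-\varepsilon/3}). \tag{7}$$
The threshold enters through (6) with $j=1$ in the low case, where $b_1b_1'/t\ge n/(N^{2-1/s}K^{1/s})$.

For a set $P$ of particles, let $b_j^P$ be the product of their weights $b_j$. An *array* $\varphi$ is indexed by disjoint sets $Z,Y$ of particles with $|Z|+|Y|\le\kappa$, and is taken to be zero elsewhere. Its norm is
$$\|\varphi\|=\Big(\sum_Z\Big(\sum_Y|\varphi(Z,Y)|^s\Big)^r\Big)^{1/q}.$$
At index $(Z,Y)$, the particles in $Z$ have status $q$, those in $Y$ have status $s$, and all others have status $1$. For a vector $x$ on configurations, define
$$|x|_{Z,Y}^2=b_q^Zb_s^Y\sum_{\omega\supseteq Z\cup Y}b_1^{\,\omega\setminus(Z\cup Y)}|x(\omega)|^2,\qquad \Phi(x)=\big\|\,(|x|^2_{Z,Y})_{Z,Y}\big\|^q .$$
Then $\Phi(e_\emptyset)=1$ and $|x(\emptyset)|^{2q}\le\Phi(x)$.

The *shape* of a block is its graph with the node names removed. Let $\Pi$ be the projection onto configurations with at most $\min(\kappa/2,\ell_0)$ particles. Our key lemma says that the potential barely grows.

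**Lemma 3.** In either case, condition on the earlier blocks and on a regular shape for block $b$. Let $x$ be determined by the earlier blocks and supported on configurations with at most $\kappa/2$ particles. Then
$$\mathbb E\,\Phi(\Pi M_bx)\le\exp\!\big(6(1-\eta)^{2q}\,tL+O(t\cdot\mathrm{cost})\big)\,\Phi(x).$$
The left side uses the value of $K$ after the block, and the right side its value before the block.

The proof uses the Sampling Lemma (Lemma 5), which closes this section, and the following elementary estimate.

**Lemma 4.** Let $\xi_Y,z_Y$ be finitely many vectors in Hilbert spaces. Put
$$Q=\sum|\xi_Y|^{2s},\qquad Q'=\sum|\xi_Y+z_Y|^{2s},$$
$$D_0=2s\sum|\xi_Y|^{2s-2}\operatorname{Re}\langle\xi_Y,z_Y\rangle,\qquad D_1=\sum|\xi_Y|^{2s-2}|z_Y|^2,\qquad D_2=\sum|z_Y|^{2s}.$$
Then $Q'^r-Q^r-rQ^{r-1}D_0$ is at most each of
$$\text{(a)}\ \ O(Q^{r-1}D_1)+(1+\eta)rQ^{r-1}D_2+O(D_2^r),\qquad\quad \text{(b)}\ \ O\big(Q^{r-1}(D_1+D_2)\big)+2D_2^r .$$

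*Proof.* The case $Q=0$ is immediate, so normalize $Q=1$. For any two vectors,
$$|\xi+z|^{2s}\le|\xi|^{2s}+2s|\xi|^{2s-2}\operatorname{Re}\langle\xi,z\rangle+O(|\xi|^{2s-2}|z|^2)+(1+\tfrac\eta2)|z|^{2s}.$$
Indeed, the last term suffices when $|z|/|\xi|$ is large, and Taylor's theorem applies otherwise. Hence $Q'\le1+D_0+O(D_1)+(1+\frac\eta2)D_2$. Hölder's inequality gives $D_0^2\le4s^2D_1$ and $D_1\le D_2^{1/s}$.

If $D_2$ is below a small constant, expanding the $r$-th power proves both bounds. Otherwise, by Minkowski's inequality, the quantity to be bounded is at most $(1+D_2^{1/2s})^{2q}+2qD_2^{1/2s}$. This is $O(D_2^r)$, and it is also at most $O(D_2)+2D_2^r$. ∎

### 4.3 Proof of Lemma 3

**Splitting the moves.** Fix an index $(Z,Y)$, so that every inserted particle has a status. Call a move *stored* if at least one of the following holds:

1. it inserts more plain particles than it deletes;
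2. its component is a single edge, and it is a plain hop into status $1$ or $s$;
3. its component is a single edge, and it is a damped hop into status $1$;
4. we are in the low case, and it contains a same-side creation.

Call the other moves *open*. We control open moves by the randomness of the graph, and stored moves by the memory bound.

Mark each component independently with probability $\eta$. Each factor in the definition of $M_b$ is the average, over the marking, of
$$I+\frac1{1-\eta}\sum_{\text{open}}y^FX_{\mathfrak m}\quad\text{(if unmarked)},\qquad I+\frac1\eta\sum_{\text{stored}}y^FX_{\mathfrak m}\quad\text{(if marked)}.$$
Factors on different components commute, so we apply the unmarked ones first. The result depends on the index. We therefore track a family of vectors $\xi^{Z,Y}$, initially all equal to $x$, and its array $f(Z,Y)=|\xi^{Z,Y}|_{Z,Y}^2$. Open moves never increase the number of particles.

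We need some operators on arrays. For a particle $\pi$, let $\mathrm{Ins}^1_\pi\varphi=b_1\varphi$ and
$$\mathrm{Ins}^s_\pi\varphi(Z,Y)=b_s\mathbf 1[\pi\in Y]\,\varphi(Z,Y-\pi),\qquad \mathrm{Ins}^q_\pi\varphi(Z,Y)=b_q\mathbf 1[\pi\in Z]\,\varphi(Z-\pi,Y).$$
For a set $P$ of particles, let
$$\mathrm{Del}^s_P\varphi(Z,Y)=\varphi(Z,Y\cup P)/b_s^P,\qquad \mathrm{Del}^q_P\varphi(Z,Y)=\varphi(Z\cup P,Y)/b_q^P,$$
both taken to be zero if $P$ meets $Z\cup Y$.

The vector $\xi^{Z,Y}$ depends only on the part of $(Z,Y)$ lying on components already applied. So if $P$ avoids those components, then $\mathrm{Del}^s_Pf=\mathrm{Del}^q_Pf$, and we write $\mathrm{Del}_Pf$. If a move on a new component deletes $P$ and inserts particles $\pi$ with statuses $i(\pi)$, the definitions give
$$|X_{\mathfrak m}\xi^{Z,Y}|^2_{Z,Y}\le|\mathrm{wt}(\mathfrak m)|^2\Big(\prod_\pi\mathrm{Ins}_\pi^{i(\pi)}\,\mathrm{Del}_Pf\Big)(Z,Y). \tag{8}$$
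The same holds for several moves on distinct new components.

**Step 1: open moves.** Reveal the positions and answers of the components one at a time, without conditioning on the message. Given the earlier positions, a uniform placement of the remaining components avoids all previously queried pairs with probability $1-O(LT/n^2)=1-o(1)$. So the law of the nodes of the next component is at most $1+o(1)$ times the law of independent uniform nodes.

Before applying a component with $m$ edges, multiply $K$ by $e^{2gm/n}$. Let $f$ be the array with the new weights, and put
$$Q(Z)=\sum_Yf(Z,Y)^s,\qquad Q^\sharp(Z)=\sum_Y\#\{\text{damped particles in }Y\}\,f(Z,Y)^s.$$
With the old weights, $Q(Z)^r$ was at least
$$Q(Z)^r+\frac{2g}n\,rQ(Z)^{r-1}Q^\sharp(Z). \tag{9}$$
A marked component is now skipped. An unmarked one adds a vector $z^{Z,Y}$ to $\xi^{Z,Y}$, and we apply Lemma 4 for each $Z$. The term $D_0$ has mean zero over the new answers.

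Let $\Delta(Z,Y)=|z^{Z,Y}|^2_{Z,Y}$. For a random nonnegative array, define the norms
$$N_1(\Delta)=\|\mathbb E\Delta\|,\qquad N_s(\Delta)=\|(\mathbb E\Delta^s)^{1/s}\|,\qquad N_q(\Delta)=(\mathbb E\|\Delta\|^q)^{1/q},$$
with entrywise powers in the second. By Hölder's inequality,
$$\sum_ZQ^{r-1}\mathbb ED_1\le\|f\|^{q-1}N_1(\Delta),\quad \sum_ZQ^{r-1}\mathbb ED_2\le\|f\|^{q-s}N_s(\Delta)^s,\quad \sum_Z\mathbb ED_2^r=N_q(\Delta)^q. \tag{10}$$

We bound $N_j$ of the array in (8) for independent uniform positions. We set $\mathrm{Del}_Pf=0$ if the nodes of $P$ repeat or meet an earlier component.

*Deletions.* For each $j\in\{1,s,q\}$,
$$N_j(\mathrm{Del}_Pf)\le\|f\|\prod_{\pi\in P}\big(t^{1/j}/b_j\big).$$
For $j=1$, sum $b_1^P\,\mathrm{Del}_Pf$ over the positions of $P$. Each configuration is counted at most $\kappa^{|P|}$ times. For $j=s$ or $q$, use the formula for $\mathrm{Del}^j_P$. Then each set $Y\cup P$, respectively $Z\cup P$, is counted at most $\kappa^{|P|}$ times.

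*Insertions.* An insertion with status $i$ at an independent uniform node multiplies $N_j$ by at most $b_i$ if $i\le j$, and by at most $b_it^{1/j-1/i}$ if $i>j$. The first bound holds because shifting an index does not increase the norm. The second follows from Hölder's inequality, because at most $\kappa$ of the $n$ positions contribute to a given $Y$ (if $i=s$) or $Z$ (if $i=q$). By (5), the factor is at most $b_j$, and it is $o(b_j)$ if $i\ne j$.

The operations of an open move can be grouped into pairs of two kinds. A deletion and an insertion on the same side contribute at most $t^{1/j}$, and $o(t^{1/j})$ unless the insertion has status $j$. Two deletions from sides that can annihilate contribute $o(t^{1/j})$ by (6).

If the component has $m\ge2$ edges, it follows that $N_j(\Delta)=O(\Gamma^{2m}t^{1/j})\|f\|$. By Lemma 4 and (10), the expected value of $\|f\|^q$ grows by a factor of at most $1+O(\Gamma^{2qm}t)$.

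If the component is a single edge, the open moves are annihilations, damped hops into status $s$, and hops into status $q$. When $Z$ meets the edge, only the last kind contributes, and we use Lemma 4(b). Otherwise we use Lemma 4(a). In that case only a damped hop contributes if $Y$ meets the edge, and only annihilations contribute if it does not. Every resulting term in (10) is $o(t)\|f\|^q$, with two exceptions.

- *The term $D_2$ for damped hops into status $s$.* The coefficient of such a hop has modulus $\delta_0$, and at most one hop contributes at each index. Summing over both directions of the edge gives $\mathbb ED_2\le(2+o(1))\delta_0^{2s}Q^\sharp(Z)/n$. After multiplication by $(1+\eta)rQ^{r-1}$, this is absorbed by (9).
- *The term $2D_2^r$ for hops into status $q$.* The coefficient has modulus at most $1-\eta$. The same count gives $\sum_Z\mathbb ED_2^r\le(2+o(1))(1-\eta)^{2q}\,t\|f\|^q$.

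So a single edge costs a factor of at most $1+5(1-\eta)^{2q}t$. After all unmarked components have been applied,
$$\mathbb E\|f\|^q\le\exp\!\big(5(1-\eta)^{2q}tL+O(t\cdot\mathrm{cost})\big)\Phi(x). \tag{11}$$

**Step 2: stored moves.** Condition on all positions, the marking, and the answers on unmarked components. This fixes $f$. Given the message as well, the marked answers have the uniform law $\nu$ on a set of some density $\rho$. There are at most $2^S$ messages, so $\mathbb E\rho^{-1}\le2^S$. Write $\hat\nu(F)=\mathbb E_\nu y^F$.

Apply the marked factors, average over $\nu$, and apply $\Pi$. Let $f'$ be the resulting array. By Jensen's inequality, $\mathbb E\Phi(\Pi M_bx)\le\mathbb E\|f'\|^q$. Since $\kappa\beta^2=o(tL)$, by (11) it suffices to prove
$$\big(\mathbb E_{\rm message}\|f'\|^q\big)^{1/q}\le e^{O(\kappa\beta^2)}\|f\|. \tag{12}$$

For a stored move with specified statuses, let $\Psi_{\mathfrak m}$ be the operator on the right of (8). We use $\mathrm{Del}^s$ for moves of kind 3 and $\mathrm{Del}^q$ for the others.

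Every stored move inserts a particle. So for a given output configuration, at most $\min(\kappa,\ell_0)$ components can have moved, each in $O(1)$ ways. Apply Cauchy–Schwarz, giving weight $\beta^{2k}$ to each choice of $k$ moves. By (8),
$$f'\le(1+O(\beta^2))^\kappa\sum_{k=0}^{\ell_0}(\eta\beta)^{-2k}f_k,\qquad f_k=\sum\hat\nu(F_1\cup\dots\cup F_k)^2\,\Psi_{\mathfrak m_1}\cdots\Psi_{\mathfrak m_k}f. \tag{13}$$
The last sum is over sets of $k$ stored moves, with statuses, on distinct marked components. We restrict $f_k$ to indices with $|Z|+|Y|\le\kappa/2$, since $f'$ vanishes elsewhere.

For a set $\mathcal R$ of components, let $\Psi_{\mathcal R}$ be the sum of all $\Psi_{\mathfrak m}$ on them. We claim that
$$|\mathcal R|\le R_0:=4m_0(q+1)\ell_0\quad\Longrightarrow\quad\|\Psi_{\mathcal R}\varphi\|\le\kappa\beta^5\|\varphi\|\ \text{ for all arrays }\varphi\ge0. \tag{14}$$
Split $\Psi_{\mathcal R}$ into $O(1)$ sums, each having at most one term per component, all of one kind and with the same statuses. If each array $\varphi_H$ results from an insertion with status $i$ on $H$, then
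$$\Big\|\sum_H\varphi_H\Big\|\le\kappa^{1-1/i}\Big(\sum_H\|\varphi_H\|^i\Big)^{1/i}. \tag{15}$$
For $i=1$ this is the triangle inequality. For $i=s,q$ it follows from Hölder's inequality, since $Y$, respectively $Z$, meets at most $\kappa$ components. Put $\chi=uR_0/\kappa$. The four kinds of sums have the following operator norms.

1. Match each plain deletion with a plain insertion, and let $i$ be the status of an unmatched plain insertion. Each term has norm $O(\Gamma^{2m_0}u^{1/i})$. By (15), the sum has norm $O(\Gamma^{2m_0}\kappa\chi^{1/i})$.
2. For distinct plain particles $\pi$ we have $\sum_\pi\|\mathrm{Del}^q_\pi\varphi\|^q\le(\kappa/u)\|\varphi\|^q$. By (15) and Hölder's inequality, hops into status $i$ give $O(\kappa\chi^{1/i-1/q})$.
3. Entrywise, $\sum_\pi\mathrm{Del}^s_\pi\varphi\le R_0^{1-1/s}\big(\sum_\pi(\mathrm{Del}^s_\pi\varphi)^s\big)^{1/s}$. This gives $O(R_0^{1-1/s}\kappa^{1/s}b_1/b_s)=O(\kappa\chi^{1-1/s})$.
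4. The triangle inequality gives $O(R_0\Gamma^{2m_0}n^{-2m_0}n^{(m_0+1)/q})=O(1/n)$.

By (7), for large $q$ all four are $O(\kappa\beta^{-5}n^{-\varepsilon/(3q)})=o(\kappa\beta^5)$. This proves (14).

Now fix $1\le k\le\ell_0$. Write $\|f_k\|$ as the pairing of $f_k$ with a nonnegative array of dual norm one. This pairing has the form $\sum_Fw_F\hat\nu(F)^2$, with $w_F\ge0$ and $|F|\le m_0k$. Apply Lemma 5 with $p=\lceil q\ell_0/k\rceil$. At the price of a factor $4^{m_0k}\rho^{-1/p}$, it replaces $\hat\nu(F)^2$ by $\mathbf 1[F\subseteq R]$ for some set $R$ of at most $R_0$ edges.

Let $\mathcal R$ be the set of components that meet $R$. In each product in (13), the factors commute: every intermediate index lies in the union of the first and last indices, so it has size at most $\kappa$. The remaining terms therefore sum to at most $\Psi_{\mathcal R}^kf/k!$, and (14) gives
$$\|f_k\|\le4^{m_0k}\rho^{-1/p}\,\frac{(\kappa\beta^5)^k}{k!}\,\|f\|.$$
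Since $p\ge q$, the $L^q$ norm of $\rho^{-1/p}$ over the message is at most $2^{S/p}\le2^k$. Substituting in (13) and using Minkowski's inequality gives (12). ∎

### 4.4 Proof of Theorem 2

Divide the potential by the accumulated factors from Lemma 3, and set it to zero at the first irregular block. The result is a supermartingale. On $\mathcal G$ the factors multiply to at most $n^{4c(1-\eta)^{2q}\kappa}$, which is at most $\Gamma^\kappa$ for large $q$. Hence, in either case, for $x$ as in Lemma 3 and conditionally on the first $b$ blocks,
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\,\big|(\Pi M_B\cdots\Pi M_{b+1}x)(\emptyset)\big|\Big]\le\big(\Gamma^\kappa\Phi(x)\big)^{1/2q}. \tag{16}$$

Work in the basic system, and let $\Pi_0$ project onto configurations with at most $\ell_0$ particles. Splitting according to the last block after which there are more than $\ell_0$ particles gives
$$h_B(\emptyset)=(\Pi_0M_B\cdots\Pi_0M_1e_\emptyset)(\emptyset)+\sum_{b<B}\sum_{\ell>\ell_0}(\Pi_0M_B\cdots\Pi_0M_{b+1}h_{b,\ell})(\emptyset). \tag{17}$$
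Here $h_{b,\ell}$ is the part of $h_b$ with exactly $\ell$ particles.

**The double sum.** A block deletes at most $2L$ particles, so only $\ell\le3L$ contributes. Use the high case with $\kappa=2\ell$. A single configuration of $\ell$ particles has potential $(u+(u+u^s)^r)^\ell\le(2u)^\ell$. By the triangle inequality for arrays, $\Phi(h_{b,\ell})\le\|h_b\|_2^{2q}(2u)^\ell$.

The bound (4) holds for every fixed sequence of pairs. Together with (16), it shows that each term contributes at most $2^{\ell_0}(2u\Gamma^2)^{\ell/2q}$ to (3). Since $u\Gamma^2=O(\beta^{1/3}\Gamma^2)=o(1)$, this is at most $4^{-\ell}$. The double sum therefore contributes $o(1)$.

**The first term.** Write it as $\sum_{k\ge0}\Lambda_k$, where $\Lambda_k$ collects the sequences of moves with exactly $k$ creations. Then $\Lambda_0=1$.

In a sequence that starts and ends with no particles, the trajectories join into closed loops, on which creations and annihilations alternate. Give the particles the labels of Lemma 2. Summing over labels multiplies a loop with $i$ creations by $\operatorname{tr}(CA)^i=1$, so $\Lambda_k$ is unchanged.

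Next give the hops on one side the factor $\zeta$, and those on the other side the factor $1/\zeta$. This defines a Laurent polynomial $\Lambda_k(\zeta)$ with $\Lambda_k(1)=\Lambda_k$. The function $\zeta\mapsto\mathbb E[\mathbf 1_{\mathcal G}|\Lambda_k(\zeta)|]$ is subharmonic. By the maximum principle, it suffices to bound it on the two circles $|\zeta|^{\pm1}=(1-\eta)^2/\delta$. On each circle one side is plain and the other is damped.

Fix $k\ge1$ and let $\kappa=2\min(2k,\ell_0)$. A sequence with $k$ creations never has more than $2k$ particles, so replacing $\Pi_0$ by $\Pi$ does not change $\Lambda_k(\zeta)$. Replace $C$ by $zC$, and extract the coefficient of $z^k$ by Cauchy's formula on $|z|=\sqrt\Gamma$. We are now in the low case, and (16) gives
$$\mathbb E\big[\mathbf 1_{\mathcal G}|\Lambda_k|\big]\le\Gamma^{-k/2}\,\Gamma^{2k/q}\le\Gamma^{-k/4}.$$
The sum over $k\ge1$ is $o(1)$. This proves (3). Since $\mathcal G$ holds whp in both models, the distinguishing advantage is $o(1)$.

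**Prediction.** Suppose an algorithm outputs $\sigma(1)\sigma(2)$ with probability $\frac12+\gamma_n$. Take a stream of $T+1$ queries and store its first answer. Rename the nodes so that the first pair is $\{1,2\}$, and run the algorithm on the remaining queries. Their law is within $o(1)$ of an ordinary stream in total variation. Accept if the output equals the stored answer.

This test accepts with probability $\frac12$ in the null model and $\frac12+\delta\gamma_n+o(1)$ in the two-cluster model. The extra bit and the extra query are absorbed by slightly increasing $a$ and $c$. Hence $\gamma_n\le o(1)$. ∎

We finish with the lemma used in Step 2. It says that, against any nonnegative weights, the squared Fourier coefficients of a dense set are dominated by those of a subcube that fixes few coordinates.

**Lemma 5 (Sampling Lemma).** Let $\nu$ be uniform on a subset of density $\rho$ of $\{\pm1\}^E$, and let $k,p\ge1$ be integers. For all nonnegative weights $w_F$ on the sets $F\subseteq E$ with $|F|\le k$,
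$$\sum_Fw_F\,\hat\nu(F)^2\le4^k\rho^{-1/p}\max_{|R|\le4pk}\ \sum_{F\subseteq R}w_F .$$

*Proof.* Let $\Sigma$ be the left side and $W$ the maximum on the right. Put $P(y)=\sum_Fw_F\hat\nu(F)y^F$ and $c_F=w_F|\hat\nu(F)|$. Then
$$\Sigma=\mathbb E_\nu P\le\rho^{-1/2p}\|P\|_{2p},$$
where the norm is taken under the uniform measure.

Fix $\tau>0$. For a random set $R$ of size at most $2pk$, write $\pi(U)=\tau+\Pr[U\subseteq R]$. Choose the law of $R$ to maximize
$$G=\sum_Fc_F\sum_{U\subseteq F}\sqrt{\pi(U)\pi(F\setminus U)},$$
and let $\alpha(F,U)=\sqrt{\pi(F\setminus U)/\pi(U)}$. The derivative of $G$ toward any point mass is nonpositive. So for every fixed set $R'$ of size at most $2pk$,
$$\sum_Fc_F\sum_{U\subseteq F\cap R'}\alpha(F,U)\le G. \tag{18}$$

Now $\mathbb EP^{2p}\le\sum\prod_ic_{F_i}$, summed over the tuples $(F_1,\dots,F_{2p})$ that cover each coordinate an even number of times. For such a tuple, let $U_i=F_i\cap\bigcup_{j<i}F_j$. Then $F_i\setminus U_i\subseteq\bigcup_{j>i}F_j$. Since $\alpha(F,U)\alpha(F,F\setminus U)=1$, Cauchy–Schwarz gives
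$$\mathbb EP^{2p}\le\Big(\sum\prod_ic_{F_i}\alpha(F_i,U_i)\Big)^{1/2}\Big(\sum\prod_ic_{F_i}\alpha(F_i,F_i\setminus U_i)\Big)^{1/2}.$$
In the first sum, apply (18) for $i=2p,\dots,1$, with $R'$ the union of the earlier sets. In the second, apply it for $i=1,\dots,2p$, with $R'$ the union of the later sets. Each sum is at most $G^{2p}$, so $\|P\|_{2p}\le G$.

Let $R_1,R_2$ be independent copies of $R$. Then $\pi(U)\pi(F\setminus U)\le\Pr[F\subseteq R_1\cup R_2]+2\tau+\tau^2$. Another application of Cauchy–Schwarz gives
$$G\le2^k\,\Sigma^{1/2}\Big(W+(2\tau+\tau^2)\sum_Fw_F\Big)^{1/2}.$$
Combine the three bounds and let $\tau\to0$. ∎

## 5 Conclusion

For every constant bias and every memory exponent between $\frac12$ and $1$, growing trees and voting over the paths between them uses the optimal number of random queries, up to a factor $1+o(1)$. In particular, the factors $\log n$ and $\delta^{-4}$ in [1] cannot be removed by any one-pass algorithm with $n^{1-\Omega(1)}$ bits.

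Three questions remain open. The first is the corresponding threshold for $k\ge3$ clusters. The second is the behavior when $\delta$ decreases polynomially in $n$, where our constants are not uniform. The third is how the threshold changes with a fixed number of additional passes.

## References

1. C. E. Tsourakakis, M. Mitzenmacher, K. G. Larsen, J. Błasiok, B. Lawson, P. Nakkiran, V. Nakos. Predicting positive and negative links with noisy queries: theory & practice. arXiv:1709.07308, 2017.
2. J. Leskovec, D. Huttenlocher, J. Kleinberg. Predicting positive and negative links in online social networks. *WWW*, 2010.
3. A. Mazumdar, B. Saha. Clustering with noisy queries. *NeurIPS*, 2017.
4. K. G. Larsen, M. Mitzenmacher, C. E. Tsourakakis. Clustering with a faulty oracle. *WWW*, 2020.
5. E. Abbe, A. S. Bandeira, A. Bracher, A. Singer. Decoding binary node labels from censored edge measurements: phase transition and efficient recovery. *IEEE Trans. Netw. Sci. Eng.*, 2014.
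6. M. Lelarge, L. Massoulié, J. Xu. Reconstruction in the labelled stochastic block model. *IEEE Trans. Netw. Sci. Eng.*, 2015.
7. M. Kapralov, S. Khanna, M. Sudan. Streaming lower bounds for approximating MAX-CUT. *SODA*, 2015.
8. M. Kapralov, D. Krachun. An optimal space lower bound for approximating MAX-CUT. *STOC*, 2019.
9. N. G. Singer. Nine lower bound conjectures on streaming approximation algorithms for CSPs. arXiv:2510.10714, 2025.
10. Y. Fei, D. Minzer, S. Wang. Near-optimal space lower bounds for streaming CSPs. arXiv:2604.01400, 2026.
11. N. G. Singer, M. Tulsiani, S. Velusamy. Optimal single-pass streaming lower bounds for approximating CSPs. arXiv:2604.08731, 2026.
12. S. Garg, P. K. Kothari, R. Raz. Time-space tradeoffs for distinguishing distributions and applications to security of Goldreich's PRG. arXiv:2002.07235, 2020.
13. S. Garg, S. He, P. A. Papakonstantinou. Query lower bounds for correlation clustering under memory constraints. arXiv:2605.23104, 2026.
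14. A. Chiplunkar, M. Kapralov, S. Khanna, A. Mousavifar, Y. Peres. Testing graph clusterability: algorithms and lower bounds. *FOCS*, 2018.
15. M. Wan, L. Xu. The $\kappa\rho^2=1$ threshold: noise breaks the birthday scale. arXiv:2612.04105, 2026.
16. W. Evans, C. Kenyon, Y. Peres, L. J. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.*, 2000.
17. H. P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.*, 1970.
18. R. Blei. Combinatorial dimension and certain norms in harmonic analysis. *Amer. J. Math.*, 1984.
19. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
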